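\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for the Conditioning of\\ QR Factorization in Non-Euclidean Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a classic QR factorization each column of $Q$ is the residual of a best approximation, and $Q$ is perfectly conditioned. Atcheson kept the first property in an arbitrary norm and obtained a condition number bound that is exponential in the number $n$ of columns. I study how far the two properties can be reconciled. Call a factorization $\lambda$-accurate if every residual is within a factor $\lambda$ of the smallest possible. For fixed $\lambda\ge1$, in the worst case over all norms and all real matrices with $n$ independent columns, the best condition number of a $\lambda$-accurate $Q$ is $\exp(\Theta(n))$ if $\lambda<2$, is $\exp(n^{1/2+o(1)})$ if $\lambda=2$, and lies between $\exp(\Omega(\log^2 n))$ and $\exp(O(\log^3 n))$ if $\lambda>2$. The upper bounds are constructive in exact arithmetic. They use a sweep from the last column to the first, which needs the whole matrix. The lower bounds hold for square matrices in the $l^1$ norm, however the factorization is computed.
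\end{abstract}

\section{Introduction}

The classic factorization $A=QR$ does two jobs. It approximates each column of $A$ as well as possible by the preceding columns, and it supplies a well-conditioned basis. In the Euclidean norm the residuals of the first job are the basis for the second. In other norms this coincidence fails, and a generalization of QR has to decide how much of each property to keep.

Two extreme choices are known. Atcheson \cite{A19,A21} takes exact best approximations in the given norm and proves in \cite{A21} that the condition number of $Q$ is bounded independently of $A$. The bound is exponential in the number $n$ of columns, like the Lebesgue constant bound for empirical interpolation \cite{BMNP}. Experiments on random matrices in \cite{A21} show roughly linear growth for $l^1$ and $l^\infty$, and that paper raises the possibility of much better bounds. At the other extreme one can orthogonalize in the inner product given by John's ellipsoid \cite{John}, which underlies the well-conditioned bases used in $l^p$ regression \cite{DDHKM}. The condition number is then at most $n$, but the residuals are only guaranteed to be within a factor $\sqrt n$ of optimal. A guarantee this weak gives up the reason for choosing the norm.

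I ask what is possible when the residuals must be optimal up to a constant factor $\lambda$. The answer changes abruptly at $\lambda=2$. For every $\lambda>2$ and every norm, algorithm \ref{alg:sweep} turns Atcheson's factorization into one with quasi-polynomial condition number (theorem \ref{thm:above}). I know of no earlier subexponential worst-case bound at constant accuracy. Theorems \ref{thm:below} and \ref{thm:lower} show that the worst case is $\exp(n^{1/2+o(1)})$ at $\lambda=2$ and exponential below it. Theorem \ref{thm:lower} also shows that no constant $\lambda$ allows a polynomial bound, even for square matrices in $l^1$. Thus the linear growth seen in \cite{A21} cannot be made into a guarantee in that norm by any method that keeps the residuals near-optimal. For $\lambda>2$ my upper and lower bounds differ by one factor of $\log n$ in the exponent.

The proofs cite only the theorems of John \cite{John} and Kashin \cite{Kashin}, but they borrow two further ideas. Regularized log-determinants are a standard potential in online linear algebra, see for example \cite{CMP}. Serving the largest quantity first, at the price of a logarithm, comes from the zeroing game of Dietz and Sleator \cite{DS}. The nearest analogue of the result that I know is Seysen's $n^{O(\log n)}$ bound for the simultaneous reduction of a lattice basis and its dual \cite{Seysen}, where the column operations are restricted by integrality instead of accuracy.

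\section{Main results}

I first define accuracy and present the algorithm. I then prove the upper bounds on the conditioning of $Q$, starting with $\lambda>2$, and state the lower bounds, whose examples occupy section \ref{sec:examples}. Throughout, $n\ge3$, logarithms are natural unless a base is shown, and $c,C$ are positive absolute constants that may change from line to line.

\begin{definition}
Suppose that $\|\cdot\|$ is a norm on $\mathbb R^m$ and that $A\in\mathbb R^{m\times n}$ has independent columns $A_1,\dots,A_n$. Let $E_j$ be the span of the first $j$ columns, with $E_0=\{0\}$. A factorization $A=QR$ with $R\in\mathbb R^{n\times n}$ upper triangular is \emph{$\lambda$-accurate} if
\[
\Big\|A_j-\sum_{i<j}R_{ij}Q_i\Big\|\le\lambda\dist(A_j,E_{j-1})\qquad(j=1,\dots,n).
\]
Equivalently, $\|Q_j\|\le\lambda\dist(Q_j,E_{j-1})$. The condition number of $Q$ is
\[
\kappa(Q)=\max_{\|x\|_1=1}\|Qx\|\Big/\min_{\|x\|_1=1}\|Qx\|.
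\]
Let $\Gamma_n(\lambda)$ be the supremum, over all $m$, all norms and all such $A$, of the infimum of $\kappa(Q)$ over the $\lambda$-accurate factorizations of $A$.
\end{definition}

For square matrices in $l^1$ this is the usual $\|Q\|_1\|Q^{-1}\|_1$. Measuring the coefficients $x$ in another $l^p$ norm changes $\kappa$ by a factor of at most $n$.

The algorithm of \cite{A21} normalizes the residuals of exact best approximations. I write its columns as $Z_1,\dots,Z_n$. All I need about them is
\[
Z_t\in E_t,\qquad \|Z_t\|=\dist(Z_t,E_{t-1})=1.
\]
Fix an inner product on $E_n$ whose norm $|\cdot|$ satisfies
\begin{equation}\label{eq:john}
\|y\|\le|y|\le D\|y\|\qquad(y\in E_n).
\end{equation}
John's theorem says that one exists with $D=\sqrt n$. Adjoints $P^*$ and operator norms $|P|$ refer to this inner product. Put
\[
g=\lambda-1,\qquad\Lambda=\lambda D,\qquad J=\lceil\log_2n\rceil .
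\]
Let $u_t\in E_t$ be orthogonal to $E_{t-1}$ with $\langle u_t,Z_t\rangle=1$. For $y\in E_t$ we have $|\langle u_t,y\rangle|=\dist(y,E_{t-1})\le\|y\|\le|y|$, so $|u_t|\le1$.

Call $Q_t\in E_t$ \emph{admissible} if $\langle u_t,Q_t\rangle=1$ and $\|Q_t\|\le\lambda$. Any admissible columns give a $\lambda$-accurate factorization. I choose them from last to first, keeping track of the maps $P_t:E_n\to E_t\subset E_n$ defined by
\begin{equation}\label{eq:P}
P_n=I,\qquad P_{t-1}=(I-Q_tu_t^*)P_t .
\end{equation}
This is back substitution: $x=\sum_t\langle u_t,P_tx\rangle Q_t$ for every $x\in E_n$. Each coefficient has modulus at most $D|P_t|\,\|x\|$, so
\begin{equation}\label{eq:kappa}
\kappa(Q)\le n\Lambda\max_t|P_t| .
\end{equation}
If $Q=Z$, each step of \eqref{eq:P} at most doubles $\|P_tx\|$. Summing the coefficients gives the exponential bound of \cite{A21} in the form $\Gamma_n(1)\le2^n$.

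The algorithm below leaves $Z_t$ alone unless step $t$ threatens to enlarge a vector $P_tx$ that is already large. It then alters a few columns so that this vector is sent to zero.

\begin{algorithm}[Backward sweep]\label{alg:sweep}
The inputs are $Z_1,\dots,Z_n$, an inner product satisfying \eqref{eq:john}, and $\lambda>2$. Set
\[
\delta=\frac1{8n\Lambda},\qquad k=\Big\lceil\frac{\log(1+1/\delta)}{\log g}\Big\rceil,\qquad\rho=\frac{\Lambda^{8k}}{\delta},\qquad\tau_j=\rho^j\quad(0\le j\le J).
\]
Start with $P_n=I$ and \emph{level} $\ell=0$. For $t=n,n-1,\dots,1$ do the following.
\begin{enumerate}
\item For $1\le j\le J$ compute $x_j=P_t^*(\tau_j^2I+P_tP_t^*)^{-1}u_t$ and $\alpha_j=\langle u_t,P_tx_j\rangle$.
\item If $\alpha_j>\delta^2$ for some $j>\ell$, replace $\ell$ by the largest such $j$ and take $x=x_\ell/\alpha_\ell$ as the new \emph{target}.
\item If $\ell=0$, set $Q_t=Z_t$. Otherwise put $y=P_tx$ and $b=\langle u_t,y\rangle$, and distinguish two cases.
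\begin{enumerate}
\item If $\|y\|\le\lambda|b|$, set $Q_t=y/b$ and reset $\ell=0$. The target is \emph{captured}.
\item If not, set $Q_t=Z_t\pm gZ_{t-1}$, with a sign that maximizes $|\langle u_{t-1},y-bQ_t\rangle|$.
\end{enumerate}
\item Compute $P_{t-1}$ from \eqref{eq:P}.
\end{enumerate}
Return $Q$ and the upper triangular matrix $R$ with entries $R_{ij}=\langle u_i,P_iA_j\rangle$.
\end{algorithm}

Case (b) cannot occur at $t=1$, because $\|y\|=|b|$ on $E_1$. Lemma \ref{lem:capture} shows that $b\neq0$ in case (a). All the columns are therefore defined and admissible.

\begin{theorem}[Bounds on $Q$ above the threshold]\label{thm:above}
Suppose that $\|\cdot\|$ is any norm on $\mathbb R^m$, that $A\in\mathbb R^{m\times n}$ has independent columns, and that $2<\lambda\le n$. Then algorithm \ref{alg:sweep}, run with $D=\sqrt n$, returns a $\lambda$-accurate factorization with
\[
\log\kappa(Q)\le\frac{C\log^3n}{\log(\lambda-1)} .
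\]
\end{theorem}

I divide the proof into two lemmas and a final count. The first lemma explains the number $2$. Subtracting $bZ_t$ from a vector can add $|b|$ to its norm, while the freedom in $Q_t$ allows a correction of size $(\lambda-1)|b|$. When $\lambda>2$ there is a surplus, and case (b) makes it grow geometrically.

\begin{lemma}[Capturing a target]\label{lem:capture}
Suppose that the target $x$ is chosen at step $t$ and level $\ell$. Then $|x|\le1/(\delta\tau_\ell)$, and $|b|\ge1$ as long as $x$ is the target. Unless it is replaced first, $x$ is captured within $k$ steps, counting step $t$.
\end{lemma}

\begin{proof}
Let $S=P_tP_t^*$ and $G=S(\tau_\ell^2I+S)^{-1}$. Then $0\preceq G\preceq I$ and $\alpha_\ell=\langle Gu_t,u_t\rangle>\delta^2$. Moreover $|x_\ell|^2\le\alpha_\ell/\tau_\ell^2$ and $|P_tx_\ell|^2=|Gu_t|^2\le\alpha_\ell$. Hence
\[
|x|\le\frac1{\delta\tau_\ell},\qquad\|P_tx\|\le\frac1\delta,\qquad\langle u_t,P_tx\rangle=1 .
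\]
For $s\le t$ write $P_sx=b_sZ_s+r_s$ with $r_s\in E_{s-1}$. Initially $b_t=1$ and $\|r_t\|-|b_t|\le1/\delta$. If case (b) occurs at step $s$, then $P_{s-1}x=r_s\mp gb_sZ_{s-1}$. With $\xi=\langle u_{s-1},r_s\rangle$, the choice of sign gives
\[
|b_{s-1}|=|\xi|+g|b_s|,\qquad r_{s-1}=r_s-\xi Z_{s-1},
\]
and therefore
\[
\|r_{s-1}\|-|b_{s-1}|\le\|r_s\|-|b_s|-(g-1)|b_s| .
\]
After $i$ such steps we have $|b_{t-i}|\ge g^i$ and $\|r_{t-i}\|-|b_{t-i}|\le1/\delta+1-g^i$. Consequently
\[
\|P_{t-i}x\|-\lambda|b_{t-i}|\le\|r_{t-i}\|-g|b_{t-i}|\le1/\delta+1-g^{i+1}.
\]
The right side is nonpositive for $i=k-1$, which forces case (a).
\end{proof}

To measure the part of $P$ that is larger than a threshold $\tau>0$, define
\[
\Psi_\tau(P)=\tfrac12\log\det(I+\tau^{-2}P^*P).
\]
This is nonnegative and nonincreasing in $\tau$, and
\begin{equation}\label{eq:top}
|P|\le\tau e^{\Psi_\tau(P)} .
\end{equation}

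\begin{lemma}[The effect of one column]\label{lem:step}
Suppose that $\lambda\ge1$, that $Q_t$ is admissible, and that $\tau>0$. Put $G=P_tP_t^*(\tau^2I+P_tP_t^*)^{-1}$, $\alpha=\langle Gu_t,u_t\rangle$ and $\Delta=\Psi_\tau(P_{t-1})-\Psi_\tau(P_t)$. Then
\[
\text{\rm(i) }\Delta\le\log\Lambda,\qquad
\text{\rm(ii) }\Delta\le2\Lambda\sqrt\alpha,\qquad
\text{\rm(iii) }\Delta\le\log(\tau|x|)\ \text{ if }Q_t=P_tx .
\]
\end{lemma}

\begin{proof}
Write $u=u_t$, $q=Q_t$ and $M=I-qu^*$, and note that $|q|\le\Lambda$. The identity $\det(I+XY)=\det(I+YX)$ gives
\[
e^{2\Delta}=\det\big(I+(M^*M-I)G\big),\qquad M^*M-I=|q|^2uu^*-uq^*-qu^* .
\]
Put $\beta=\langle Gu,q\rangle$ and $\gamma=\langle Gq,q\rangle$. The same identity reduces this to
\begin{equation}\label{eq:det}
e^{2\Delta}=\det\begin{pmatrix}1+|q|^2\alpha-\beta&|q|^2\beta-\gamma\\-\alpha&1-\beta\end{pmatrix}=(1-\beta)^2+\alpha(|q|^2-\gamma).
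\end{equation}
Let $G'=I-G\succeq0$. Since $\langle u,q\rangle=1$, we have $1-\beta=\langle G'u,q\rangle$. By Cauchy--Schwarz,
\[
e^{2\Delta}\le\big(\langle G'u,u\rangle+\alpha\big)\langle G'q,q\rangle=|u|^2\langle G'q,q\rangle\le\langle G'q,q\rangle .
\]
Now (i) follows from $G'\preceq I$, and (iii) follows from $P_t^*G'P_t\preceq\tau^2I$. Finally $|\beta|\le\Lambda\sqrt\alpha$, so \eqref{eq:det} is at most $(1+\Lambda\sqrt\alpha)^2+\Lambda^2\alpha\le(1+2\Lambda\sqrt\alpha)^2$. This gives (ii).
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:above}]
I follow the potential
\begin{equation}\label{eq:Phi}
\Phi(P)=\sum_{j=0}^J2^j\Psi_{\tau_j}(P).
\end{equation}
Since $\rho\ge2$, we start with $\Phi(I)\le\sum_j2^jn/(2\rho^{2j})\le n$.

The level of a step means the value of $\ell$ after instruction 2. At that point $\alpha_j\le\delta^2$ for all $j>\ell$. Apply part (i) of lemma \ref{lem:step} for $j\le\ell$ and part (ii) for $j>\ell$. As $2^J\le2n$, the step increases $\Phi$ by at most
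\begin{equation}\label{eq:cost}
2^{\ell+1}\log\Lambda+2^{J+2}\Lambda\delta\le2^{\ell+1}\log\Lambda+1 .
\end{equation}
If the step is a capture, then $Q_t=P_t(x/b)$ with $|x/b|\le1/(\delta\tau_\ell)$ by lemma \ref{lem:capture}. Part (iii) then shows that $\Psi_{\tau_{\ell-1}}$ decreases by at least $\log(\delta\rho)=8k\log\Lambda$. For a capture we may therefore subtract
\begin{equation}\label{eq:gain}
2^{\ell+2}k\log\Lambda
\end{equation}
from the bound \eqref{eq:cost}.

Divide the steps of positive level into runs, ending a run at each capture. Within a run the level never decreases, and the target changes only when the level increases. By lemma \ref{lem:capture} each level is used for at most $k$ steps of the run. If a run has reached level $\ell$, the first terms on the right of \eqref{eq:cost} add up to at most
\[
k\sum_{j=1}^{\ell}2^{j+1}\log\Lambda\le2^{\ell+2}k\log\Lambda .
\]
In a completed run this is cancelled by \eqref{eq:gain}, and at any time at most one run is incomplete. Adding the initial value, the steps of level zero, and the constant $1$ for each step, we get
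\[
\Phi(P_t)\le2n+2n\log\Lambda+2^{J+2}k\log\Lambda\qquad\text{for every }t.
\]
Dividing by $2^J\ge n$ gives $\Psi_{\tau_J}(P_t)\le2+(4k+2)\log\Lambda$. By \eqref{eq:kappa} and \eqref{eq:top},
\begin{equation}\label{eq:explicit}
\log\kappa(Q)\le\log(n\Lambda)+J\big(8k\log\Lambda+\log(8n\Lambda)\big)+2+(4k+2)\log\Lambda .
\end{equation}
For $D=\sqrt n$ and $\lambda\le n$, both $J$ and $\log\Lambda$ are at most $C\log n$, and $k\le C\log n/\log(\lambda-1)$.
\end{proof}

\begin{remark}
Given $Z$ and the inner product, the sweep uses polynomially many arithmetic operations and at most $n$ norm evaluations. It solves no further minimization problems. The bound \eqref{eq:explicit} holds for any $D$. In particular, for an $l^p$ norm one can use a multiple of the standard inner product, with $D=\sqrt m$.

If the norm is Euclidean and $|\cdot|=\|\cdot\|$, the sweep returns the classic factorization. Indeed, by induction $P_t$ is an orthogonal projection, so $\alpha_j=(1+\tau_j^2)^{-1}\le\delta^2$ for $j\ge1$ and the level stays at zero.
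\end{remark}

For $\lambda\le2$ the surplus disappears, but there is still a useful bound near the threshold.

\begin{theorem}[Bounds on $Q$ at and below the threshold]\label{thm:below}
Suppose that $\|\cdot\|$ is any norm on $\mathbb R^m$, that $A\in\mathbb R^{m\times n}$ has independent columns, and that $\lambda=2-\eps$ with $0\le\eps\le1$. Then $A$ has a $\lambda$-accurate factorization with
\[
\log\kappa(Q)\le C\big(\eps n\log n+\sqrt n\,\log^{3/2}n\big).
\]
\end{theorem}

The substitute for lemma \ref{lem:capture} is that a vector can still be captured if one of its coordinates in the basis $Z$ is large. Write these coordinates as $z_i(w)$. For a block of indices $\mathcal B=\{t'+1,\dots,t\}$ put $\omega(w)=\max_{i\in\mathcal B}|z_i(w)|$.

\begin{lemma}[Capturing within a block]\label{lem:block}
Suppose that $\lambda=2-\eps\in[1,2]$, that $\mathcal B$ has at most $k$ elements, and that $\eps(k-1)\le1/2$. Suppose further that $P_t$ is given and that $\omega(P_tx)\ge2\|P_tx\|>0$. Then there are admissible columns $Q_i$, $i\in\mathcal B$, such that $Q_s=P_sx/b$ for some $s\in\mathcal B$ and some $b$ with $|b|\ge\omega(P_tx)$, and
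\begin{equation}\label{eq:move}
\|P_{t'}x'-P_tx'\|\le4k^2\omega(P_tx')\qquad(x'\in E_n).
\end{equation}
Inequality \eqref{eq:move} also holds for the choice $Q_i=Z_i$, with no assumption on $x$.
\end{lemma}

\begin{proof}
The last assertion is the triangle inequality. For the rest put $y=P_tx$. After changing the sign of $x$ if necessary, choose $s\in\mathcal B$ with $z_s(y)=\omega(y)$. For $s<i\le t$ set
\[
Q_i=Z_i-g\sigma_iZ_s,\qquad\sigma_i=\sgn z_i(y).
\]
These columns are admissible. Their steps send any $w\in E_t$ to $w-\sum_{i>s}z_i(w)Q_i$, whose $Z_s$ coordinate is
\[
\phi(w)=z_s(w)+g\sum_{i>s}\sigma_iz_i(w).
\]
Let $\Sigma=\sum_{i>s}|z_i(y)|\le(k-1)\omega(y)$ and $b=\phi(y)=\omega(y)+g\Sigma$. Since $g+\eps=1$,
\[
\|P_sx\|\le\|y\|+\lambda\Sigma\le\lambda\big(\tfrac12\omega(y)+\eps\Sigma+g\Sigma\big)\le\lambda b .
\]
Thus $Q_s=P_sx/b$ is admissible. For $i<s$ in the block take $Q_i=Z_i$.

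If $w=P_tx'$, then $w-P_{t'}x'$ is a combination of the columns of the block. The coefficient of $Q_i$ is $z_i(w)$ for $i>s$, is $\phi(w)$ for $i=s$, and is $z_i(w)-\phi(w)z_i(y)/b$ for $i<s$. We have $|\phi(w)|\le k\omega(w)$ and $|z_i(y)|\le b$, so each coefficient has modulus at most $2k\omega(w)$. There are at most $k$ columns, each of norm at most $2$, which proves \eqref{eq:move}.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:below}]
Take $D=\sqrt n$ and redefine the parameters as
\[
k=\min\Big\{\big\lceil\sqrt{n/\log n}\,\big\rceil,\ 1+\Big\lfloor\frac1{2\eps}\Big\rfloor\Big\},\qquad\rho=\Lambda^{4k},\qquad\mu=1+8k^2D,
\]
omitting the second entry of the minimum when $\eps=0$. Sweep backward through $\nu=\lceil n/k\rceil$ blocks of length at most $k$. Start with $\tau_j=\rho^j$, and multiply every $\tau_j$ by $\mu\sqrt n$ after each block. Let $\Phi$ be \eqref{eq:Phi} with the current thresholds. Its initial value is again at most $n$.

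At the start of a block put $N_j(x)=(\tau_j^2|x|^2+|P_tx|^2)^{1/2}$. Let $\ell$ be the largest $j\in\{1,\dots,J\}$ for which some $x\ne0$ satisfies $\omega(P_tx)\ge2N_j(x)$. Testing this only requires the norms of $k$ linear functionals with respect to the Euclidean norm $N_j$. Choose the columns by applying lemma \ref{lem:block} to such an $x$ for $j=\ell$. If there is no such $j$, put $\ell=0$ and use the columns $Z_i$.

For $j>\ell$, inequality \eqref{eq:move} gives $|P_{t'}x'|\le\mu N_j(x')$ for all $x'$. Hence
\[
|x'|^2+\frac{|P_{t'}x'|^2}{n\mu^2\tau_j^2}\le\Big(1+\frac1n\Big)\Big(|x'|^2+\frac{|P_tx'|^2}{\tau_j^2}\Big).
\]
Taking determinants gives $\Psi_{\mu\sqrt n\,\tau_j}(P_{t'})\le\Psi_{\tau_j}(P_t)+1/2$. Together these levels add at most $2^J$ to $\Phi$.

For $j\le\ell$, part (i) of lemma \ref{lem:step} bounds the increase of $\Psi_{\tau_j}$ by $k\log\Lambda$, and raising $\tau_j$ can only help. If $\ell\ge1$, then $|x/b|\le1/\tau_\ell$, so part (iii) improves the bound for $j=\ell-1$ by $\log\rho$. The levels $j\le\ell$ then add at most
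\[
2^{\ell+1}k\log\Lambda-2^{\ell-1}\log\rho=0 .
\]
If $\ell=0$ they add at most $k\log\Lambda$.

So $\Phi\le n+\nu(2^J+k\log\Lambda)$ between blocks. As $\nu k\le2n$, this gives $\Psi_{\tau_J}\le1+\nu+2\log\Lambda$. Inside a block it can rise by a further $k\log\Lambda$. By \eqref{eq:kappa} and \eqref{eq:top},
\begin{align*}
\log\kappa(Q)&\le\log(n\Lambda)+J\log\rho+\nu\log(\mu\sqrt n)+1+\nu+(k+2)\log\Lambda\\
&\le C\Big(k\log^2n+\frac nk\log n\Big).
\end{align*}
The theorem follows from $k\le2\sqrt{n/\log n}$ and $1/k\le\sqrt{(\log n)/n}+2\eps$.
\end{proof}

The next theorem concerns all $\lambda$-accurate factorizations of a matrix, so it does not depend on an algorithm or on a rule for breaking ties.

\begin{theorem}[Lower bounds in the $l^1$ norm]\label{thm:lower}
In each case below there is an invertible $A\in\mathbb R^{n\times n}$ such that every factorization of $A$ that is $\lambda$-accurate in the $l^1$ norm satisfies the stated bound.
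\begin{enumerate}
\item[\rm(a)] If $\lambda=2-\eps$ with $0<\eps\le1$, then $\log\kappa(Q)\ge c\,\eps n/\log(2/\eps)-C\log n$.
\item[\rm(b)] If $\lambda=2+\eps$ with $0\le\eps\le1$, then $\log\kappa(Q)\ge c\min\{\sqrt n,1/\eps\}-C\log n$, where $1/0=\infty$.
\item[\rm(c)] If $\lambda>2$ and $n$ is large enough in terms of $\lambda$, then $\log\kappa(Q)\ge c\log^2n/\log(\lambda-1)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The threshold]\label{cor:threshold}
Suppose that $\lambda\ge1$ is fixed and that $n$ is large enough. Then, for some $c_\lambda>0$,
\begin{align*}
c_\lambda n&\le\log\Gamma_n(\lambda)\le n\log2&&(\lambda<2),\\
c\sqrt n&\le\log\Gamma_n(\lambda)\le C\sqrt n\,\log^{3/2}n&&(\lambda=2),\\
\frac{c\log^2n}{\log(\lambda-1)}&\le\log\Gamma_n(\lambda)\le\frac{C\log^3n}{\log(\lambda-1)}&&(\lambda>2).
\end{align*}
\end{corollary}

\begin{proof}
Combine theorems \ref{thm:above}, \ref{thm:below} and \ref{thm:lower} with $\Gamma_n(\lambda)\le\Gamma_n(1)\le2^n$.
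\end{proof}

\begin{remark}
The theorems also describe the transition uniformly. Put $f=(2-\lambda)n+\sqrt n$ for $1\le\lambda\le2$, and $f=\min\{\sqrt n,1/(\lambda-2)\}$ for $2<\lambda\le3$. Then
\[
cf/\log n-C\log n\le\log\Gamma_n(\lambda)\le Cf\log^3n .
\]
When $|\lambda-2|\le n^{-1/2}$ this uses the bounds at $\lambda=2$ and the fact that $\Gamma_n$ is nonincreasing. Up to logarithms, the transition takes place in a window of width $n^{-1/2}$.
\end{remark}

\subsection{Pivoted factorizations and the $l^\infty$ norm}

Admissible columns give $|R_{jj}|=\dist(A_j,E_{j-1})$, exactly as in \cite{A21}. Either sweep can therefore follow the greedy column pivoting of \cite{A19}, and it preserves the rank-revealing diagonal. That pivoting does not avoid theorem \ref{thm:lower}. Scaling the columns of $A$ by sufficiently fast decreasing factors makes it select the given order, and leaves every $E_j$ unchanged.

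The map $x\mapsto(\sum_i\sigma_ix_i)_{\sigma\in\{\pm1\}^n}$ is an isometry from $l^1$ into $l^\infty$. Hence theorem \ref{thm:lower} also holds for $2^n\times n$ matrices in the $l^\infty$ norm. I make no such claim for square matrices in that norm.

\section{Examples}\label{sec:examples}

A single family of matrices proves all three parts of theorem \ref{thm:lower}. Each matrix starts with vectors that decay geometrically but are spread out in $l^1$, and continues with coordinate vectors. Accuracy prevents the later columns of $Q$ from compensating for the decay.

\subsection{The matrices and their accurate factorizations}

Kashin's theorem \cite{Kashin} gives an absolute constant $0<c_0\le1$ such that, for every $d$, there is a $d$-dimensional subspace of $\mathbb R^{2d}$ on which $\|x\|_1\ge c_0\sqrt d\,\|x\|_2$. Repeat each coordinate $r$ times. This produces a $d$-dimensional subspace $F\subset\mathbb R^b$, where $b=2dr$, on which $\|x\|_\infty\le\|x\|_1/(c_0r\sqrt d)$.

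Take $0<a\le1/4$ and an integer $K\ge1$, put $N=Kb$, and suppose that
\[
N+b\le n,\qquad\eta:=\frac1{c_0ar\sqrt d}\le\frac12 .
\]
Define $V:F\to\mathbb R^n$ by
\[
Vx=(x,ax,a^2x,\dots,a^Kx,0,\dots,0),
\]
and let $V_0x$ consist of its first $N$ coordinates. The blocks of length $b$ are numbered $0,\dots,K$. The first $d$ columns of $A$ are a basis of $VF$, and the next $N$ are $e_1,\dots,e_N$. These are independent, as one sees from block $K$. Complete them in any way to an invertible matrix.

Write $v_{>j}$ and $v_{\ge j}$ for $v$ with its other coordinates set to zero. Comparing a coordinate with the whole of the next block gives
\begin{equation}\label{eq:flat}
|v_i|\le\eta\|v_{>j}\|_1\qquad(v\in VF,\ j\le i\le N).
\end{equation}
For $j\le N$, every element of $e_j+E_{d+j-1}$ has the form $e_j+w+v_{\ge j}$, with $v\in VF$ and $w$ supported before $j$. By \eqref{eq:flat} its norm is at least $1+\|w\|_1+(1-\eta)\|v_{>j}\|_1$. In particular $\dist(e_j,E_{d+j-1})=1$.

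Now consider any $\lambda$-accurate factorization, with condition number $\kappa$. Rescale its columns so that $\dist(Q_i,E_{i-1})=1$ for all $i$, with signs such that $Q_{d+j}\in e_j+E_{d+j-1}$. Then $1\le\|Q_i\|_1\le\lambda$, and the original condition number satisfies
\begin{equation}\label{eq:scale}
\kappa\ge\|y\|_1/\|Qy\|_1\qquad(y\ne0).
\end{equation}
Indeed, if the original columns are $\theta_iQ_i$, their largest norm is at least $\max|\theta_i|$, and the vector $(y_i/\theta_i)$ has $l^1$ norm at least $\|y\|_1/\max|\theta_i|$.

Write $Q_{d+j}=e_j+w_j+(Vx_j)_{\ge j}$ with $x_j\in F$, and put $\nu_j=\|w_j\|_1$ and $s_j=\|(Vx_j)_{>j}\|_1$. Accuracy gives the constraint
\begin{equation}\label{eq:budget}
\nu_j+(1-\eta)s_j\le g .
\end{equation}
The first $N$ rows of $(Q_{d+1},\dots,Q_{d+N})$ form a matrix
\[
T=I+U+L,
\]
where $U$ is strictly upper triangular with columns $w_j$, and $L$ is lower triangular with columns $(V_0x_j)_{\ge j}$. Let $X:\mathbb R^N\to F$ have columns $x_j$.

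\begin{lemma}[A nearly singular direction]\label{lem:null}
Suppose that $x\in F$, $\|x\|_2=1$ and $T\xi=V_0x$. Then
\[
1/\kappa\le\lambda\sqrt n\,a^K\|x-X\xi\|_2 .
\]
\end{lemma}

\begin{proof}
The vector $Vx-\sum_j\xi_jQ_{d+j}$ vanishes outside block $K$, where it equals $a^K(x-X\xi)$. Its coefficients on $Q_1,\dots,Q_d$ are those of $Vx$, so they have $l^1$ norm at least $\|Vx\|_1/\lambda\ge1/\lambda$. Apply \eqref{eq:scale}.
\end{proof}

\begin{lemma}[A triangular inverse]\label{lem:inverse}
Suppose that $h>0$, that $U'$ is strictly upper triangular, and that its $j$th column has $l^1$ norm at most $\nu_j\le h$. Then $B=(I+U'/h)^{-1}$ satisfies
\[
|B_{ij}|\le1,\qquad\sum_i(h-\nu_i)|B_{ij}|\le h .
\]
\end{lemma}

\begin{proof}
Let $S$ have entries $|U'_{ij}|/h$ and put $\bar B=(I-S)^{-1}$. The finite Neumann series gives $|B_{ij}|\le\bar B_{ij}$. For $i<j$ we have $\bar B_{ij}=\sum_{l<j}\bar B_{il}S_{lj}\le\max_{l<j}\bar B_{il}$, and $\bar B_{ii}=1$. The first bound follows by induction on $j$. For the second, add up the entries in column $j$ of $(I-S)\bar B=I$.
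\end{proof}

\subsection{Growth below the threshold}

\begin{proof}[Proof of theorem \ref{thm:lower}(a)]
Here $g=1-\eps$. Choose
\[
a=\frac14,\qquad d=\Big\lceil\frac{32\log(2/\eps)}{c_0}\Big\rceil^2,\qquad r=\Big\lceil\frac{16}{c_0\eps\sqrt d}\Big\rceil,\qquad K=\Big\lfloor\frac nb\Big\rfloor-1 .
\]
Then $\eta\le\eps/4$ and $b\le C\log(2/\eps)/\eps$. If $K<1$ the claim follows from $\kappa\ge1$, so assume $K\ge1$.

Put $B=(I+U)^{-1}$. By \eqref{eq:budget} we have $(1-\eta)s_i\le g(1-\nu_i)$, so lemma \ref{lem:inverse} with $h=1$ gives
\[
\sum_is_i|B_{ij}|\le\frac g{1-\eta}\le1 .
\]
By \eqref{eq:flat}, column $i$ of $L$ has entries of modulus at most $\eta s_i$ and $l^1$ norm at most $(1+\eta)s_i$. Hence the entries of $LB$ have modulus at most $\eta$, and its columns have $l^1$ norm at most
\[
g\,\frac{1+\eta}{1-\eta}\le\beta:=1-\frac\eps2 .
\]
It follows that $|\tr(LB)^p|\le N\eta\beta^{p-1}$ for $p\ge1$. Since $TB=I+LB$ and $\det B=1$, the matrix $T$ is invertible with positive determinant, and
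\[
\log\det T=\sum_{p\ge1}\frac{(-1)^{p+1}}p\tr(LB)^p\ge-2N\eta\log\frac2\eps=-\frac{16K\sqrt d}{c_0}\log\frac2\eps\ge-\frac{Kd}2 .
\]

The matrix $T-V_0X$ is upper triangular with unit diagonal. So the operator $Y=I-XT^{-1}V_0$ on $F$ has
\[
\det Y=\frac{\det(T-V_0X)}{\det T}=\frac1{\det T}\le e^{Kd/2}.
\]
Since $\dim F=d$, some $x\in F$ with $\|x\|_2=1$ has $\|Yx\|_2\le e^{K/2}\le2^K$. Lemma \ref{lem:null} with $\xi=T^{-1}V_0x$ gives $\kappa\ge2^K/(2\sqrt n)$, which proves the claim.
\end{proof}

\subsection{Growth at and above the threshold}

For $\lambda\ge2$ the matrix $T$ need not be invertible. I show that, after a diagonal scaling, it can be nearly singular in fewer than $d$ directions. Some direction of $F$ then remains available for lemma \ref{lem:null}.

\begin{lemma}[A surviving direction]\label{lem:survive}
Suppose that $\lambda=2+\eps$ with $\eps\ge0$, and put $h=1+2\eps$. Suppose further that $r=1$, $0<a\le1/4$, $K\ge1$, and
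\begin{equation}\label{eq:conditions}
12K\log h\le\log\frac1a,\qquad d\ge\frac{384Kh^2}{c_0^2a^4},\qquad2d(K+1)\le n .
\end{equation}
Then $\kappa\ge a(2a)^{-K}/(4\lambda^2n^2)$.
\end{lemma}

\begin{proof}
The second condition ensures $\eta\le1/2$. Let $t(j)$ be the block containing coordinate $j\le N$. Kashin's inequality, applied in block $t(j)+1$, and \eqref{eq:budget} give
\begin{equation}\label{eq:xj}
a^{t(j)}\|x_j\|_2\le\eta s_j\le\lambda .
\end{equation}
Let $W$ be diagonal with $W_{jj}=(2a)^{-t(j)}$, and write $T'=WTW^{-1}=I+U'+L'$ for the conjugated matrices. Then $|U'_{ij}|\le|U_{ij}|$. Summing over the blocks from $t(j)$ onward gives
\[
\|L'e_j\|_2\le\sum_{p\ge0}(2a)^{-p}a^{t(j)+p}\|x_j\|_2\le2\eta s_j .
\]

Put $B=(I+U'/h)^{-1}$. By \eqref{eq:budget} we have $h-\nu_i\ge\eps+s_i/2$. Lemma \ref{lem:inverse} and $B_{jj}=1$ therefore give
\[
|B_{ij}|\le1,\qquad\eps\sum_{i<j}|B_{ij}|\le1+\eps,\qquad\sum_is_i|B_{ij}|\le2h .
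\]
Now
\[
T'B=H+L'B,\qquad H=(I+U')B=hI-2\eps B .
\]
The matrix $H$ is upper triangular with unit diagonal, and the bounds above imply
\[
\|He_j\|_2^2\le1+4\eps(1+\eps)=h^2,\qquad\|L'Be_j\|_2\le4\eta h .
\]

Let $\sigma_1,\dots,\sigma_N$ be the singular values of $H$. Their product is $1$ and the sum of their squares is at most $Nh^2$, so
\[
\sum_i\Big(\frac{\sigma_i^2}{h^2}-1-\log\frac{\sigma_i^2}{h^2}\Big)\le2N\log h .
\]
Every term is nonnegative, and a term with $\sigma_i\le a$ is at least $2\log(1/a)-1\ge\log(1/a)$. As $N=2dK$, the first condition in \eqref{eq:conditions} shows that there are at most $d/3$ such singular values. By the Frobenius norm bound, the number of singular values of $L'B$ exceeding $a/2$ is at most
\[
\frac{64N\eta^2h^2}{a^2}=\frac{128Kh^2}{c_0^2a^4}\le\frac d3 .
\]
Thus there is a subspace of $\mathbb R^N$, of codimension at most $2d/3$, on which $\|T'By\|_2\ge(a/2)\|y\|_2$.

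The image of this subspace under $T'B$ has the same codimension, so it meets the $d$-dimensional space $WV_0F$ nontrivially. We obtain $x\in F$ and $y\in\mathbb R^N$ with
\[
\|x\|_2=1,\qquad T'By=WV_0x,\qquad\|y\|_2\le\frac2a\|WV_0x\|_2\le\frac4a .
\]
Then $\xi=W^{-1}By$ solves $T\xi=V_0x$, and $|\xi_j|\le(2a)^{t(j)}\,4\sqrt N/a$ because $|B_{ij}|\le1$. By \eqref{eq:xj},
\[
\|x-X\xi\|_2\le1+\sum_{j=1}^N2^{t(j)}\frac{4\lambda\sqrt N}a\le\frac{2^{K+2}\lambda n^{3/2}}a .
\]
Lemma \ref{lem:null} completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}(b) and (c)]
For (b) we have $h\le3$ and $\log h\le2\eps$. Take $a=1/4$, $K=\lfloor c_1\min\{\sqrt n,1/\eps\}\rfloor$ and $d=C_1K$. Choose first the absolute integer $C_1$ large and then the absolute constant $c_1$ small. Conditions \eqref{eq:conditions} then hold whenever $K\ge1$, and lemma \ref{lem:survive} gives $\kappa\ge2^K/(144n^2)$. If $K=0$ the claim is trivial.

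For (c) take
\[
a=n^{-1/8},\qquad d=\lceil n^{3/4}\rceil,\qquad K=\Big\lfloor\frac{\log n}{96\log h}\Big\rfloor .
\]
For fixed $\lambda>2$ and large $n$ the hypotheses of lemma \ref{lem:survive} hold, and it gives
\[
\log\kappa\ge K\big(\tfrac18\log n-\log2\big)-3\log n\ge\frac{c\log^2n}{\log h}.
\]
Finally $h=2g-1\le g^2$, so $\log h\le2\log(\lambda-1)$.
\end{proof}

\section{Conclusions}

Allowing residuals that are slightly more than twice optimal reduces the worst-case conditioning of non-Euclidean QR from exponential to quasi-polynomial, with one algorithm for all norms. The $l^1$ norm shows that the factor $2$ cannot be lowered, and that no constant factor brings the worst case down to a polynomial.

I have not determined whether $\log\Gamma_n(\lambda)$ has order $\log^2n$, $\log^3n$ or something between for fixed $\lambda>2$. The extra logarithm in the upper bound is the number of levels in the sweep. I have also not analyzed rounding errors, or algorithms that must commit to $Q_j$ before seeing $A_{j+1}$.

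\end{document}
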